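\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{{\mbox{\,$\blacksquare$}\par}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\lb}{\bar{\lambda}}
\allowdisplaybreaks

\begin{document}

\title{Anonymous Gossiping Without Sensing: A Square-Root Law for the Version Age Under a Hard Rate Cap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a fully-connected network of $n$ nodes that track a source by gossiping to uniformly random receivers. The source changes with rate $\lambda_e$ and updates the network with rate $\lambda$. The total gossip rate is capped at $n\lambda$, and the rate of each node at $\rho\lambda$, where $\rho\geq1$. The ASUMAN scheme of Mitra and Ulukus achieves $O(1)$ version age within the total cap by sensing network-wide pilot signals. We ask what is possible without pilots. We consider anonymous nodes that run a common local rule, which must respect the total cap with probability one for every network size. The nodes may know their own ages and share a slotted clock. We show that every such rule obeys a conservation law, and that the optimal average age is $\Theta(1+\log n/\sqrt{\rho})$. If $\rho\to\infty$ and $\rho=o(\log^2n)$, it is asymptotic to $\frac{\lambda_e}{\lambda}\frac{\ln n}{\sqrt{\rho}}$. Thus, these rules can achieve $O(1)$ age if and only if $\rho=\Omega(\log^2n)$, whereas $\rho=\Theta(\log n)$ suffices with ideal sensing. For $\rho=\omega(\log^2n)$, their optimal age lies asymptotically between $2.41\frac{\lambda_e}{\lambda}$ and $e\frac{\lambda_e}{\lambda}$. The best earlier pilot-free scheme has limiting age $(1+e)\frac{\lambda_e}{\lambda}$, uses $\rho=n$, and exceeds the total cap at the cost of collisions. In that collision model, we achieve the optimal limit $2\frac{\lambda_e}{\lambda}$ without pilots.
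\end{abstract}

\section{Introduction}

In a gossip network, nodes relay what they know to randomly chosen peers, so that information spreads without a scheduler \cite{shah}. When the information keeps changing, the question is how fresh it is at a typical node \cite{aoi}. A standard measure is the \textit{version age}, the number of versions by which a node trails the source; see \cite{survey} for a survey.

Reference \cite{yates} shows that the version age in a fully-connected network of $n$ nodes is $\Theta(\log n)$ when every node gossips with a fixed rate $\lambda$. Later works add clustering \cite{cluster}, file slicing \cite{slicing} and pull requests \cite{pushpull}. Reference \cite{asuman} keeps the total rate $B=n\lambda$ and gives it to the freshest nodes. In its scheme, ASUMAN, these nodes identify themselves by pilot signals sent after an age-dependent back-off, and the limiting age is at most $2\frac{\lambda_e}{\lambda}+1$. This approach is studied for other topologies in \cite{topologies} and for decentralized learning in \cite{learning}. The work closest to ours is \cite{dense}. It shows that $2\frac{\lambda_e}{\lambda}$ is optimal for uniformly random receivers and attains this value with pilots. It also gives a pilot-free scheme with limiting age $(1+e)\frac{\lambda_e}{\lambda}$, which is the best such value known to us. That scheme exceeds $B$ for a constant fraction of the time, during which all gossip is lost.

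The schemes of \cite{asuman,dense} let a single radio transmit with rate $n\lambda$. Moreover, those that respect the cap rely on a signal that every node hears. We therefore ask how far ASUMAN can be improved in these two respects. We remove the pilots, keep the cap, and limit each node to a peak rate $R=\rho\lambda$. The difficulty is that a node which has just heard from the source cannot simply speed up. For all it knows, every other node has just heard from the source too.

We answer this question for anonymous nodes whose common rule respects the cap with probability one at every network size. If $\rho\to\infty$ and $\rho=o(\log^2n)$, the optimal age is
\begin{align}
(1+o(1))\frac{\lambda_e\ln n}{\sqrt{\lambda R}}.
\end{align}
That is, a new version spreads at the geometric mean of the average rate and the peak rate. The converse rests on a structural fact: every rule in this class, however it is written, treats the gossip rate as a conserved quantity that moves only when two nodes communicate. The scheme that meets the converse does this explicitly, by sending rate along with each packet. For $\rho=\omega(\log^2n)$, its limiting age is at most $e\frac{\lambda_e}{\lambda}$. We also close the gap between $1+e$ and $2$ left in the collision model of \cite{dense}.

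Several of our tools come from other contexts. Attaching shares of a conserved quantity to messages is the credit technique of \cite{mattern}. Merging random-walk tokens are used for mutual exclusion in \cite{israeli}, and random walks that collect messages are used for all-to-all gossip in \cite{berenbrink,elsasser}. Our node model resembles that of population protocols \cite{angluin}. Our conservation law adapts the linear programming characterization of structurally bounded Petri nets; see \cite{murata}. The view of age as a first passage time appears in \cite{fpp}.

\section{System Model}

A source updates itself at the points $T_1<T_2<\cdots$ of a Poisson process with rate $\lambda_e$. It sends its current version to each node in $\mathcal{N}=\{1,\ldots,n\}$ with Poisson rate $\frac{\lambda}{n}$. We call these events \textit{deliveries}. Node $i$ gossips with rate $r_i(t)\leq R=\rho\lambda$, each time to a uniformly random other node, which keeps the newer of the two versions. The rates $\lambda_e$ and $\lambda$ are fixed, while $\rho\geq1$ may depend on $n$.

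Let $N_s(t)$ and $N_i(t)$ be the versions at the source and at node $i$, all initially $0$. The version age is $\Delta_i(t)=N_s(t)-N_i(t)$, and the average age is
\begin{align}
a=\limsup_{t\to\infty}\frac1n\sum_{i\in\mathcal{N}}\E[\Delta_i(t)].
\end{align}

The nodes run a common \textit{rule}. A rule has a countable set of states, a common initial state $x_0$, and a gossip rate $r(x)\in[0,R]$ for each state $x$. States change, possibly at random, at three kinds of events.
\begin{itemize}
\item At a gossip, the new states of the sender and the receiver are drawn from a law that depends on their two old states. This permits arbitrary headers and acknowledgments, but versions travel only from sender to receiver.
\item At a delivery, the new state of the recipient is drawn from a law that depends only on its old state and the delivered version.
\item At a \textit{signal}, each node independently draws a new state from a law that depends on its old state and the type of the signal. A signal is either a source self update or a tick of a common clock. The ticks are deterministic, with finitely many in any bounded interval.
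\end{itemize}
Hence, the nodes may know their own ages, as in ASUMAN, but no node can address the whole network.

We call a rule \textit{safe} if, for every $N\geq2$, a network of $N$ nodes that runs it satisfies
\begin{align}
\sum_{i=1}^Nr_i(t)\leq N\lambda\quad\text{for all }t \label{safe}
\end{align}
with probability one. Uniform gossip \cite{yates} is safe. A rule may be tuned to perform well at a particular size $n$, but \eqref{safe} must not rely on that size being correct. Let $a^*(n,\rho)$ be the infimum of $a$ over all safe rules. Under a safe rule, each node receives gossip with rate at most $\lb=\frac{n\lambda}{n-1}$.

For a starting time $s$, let $I_s(t)$ be the set of \textit{informed} nodes at time $t\geq s$. This set is empty at time $s$. A node joins it upon a delivery, or upon receiving gossip from an informed node. Then $I_{T_v}(t)$ is the set of nodes with version at least $v$, and
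\begin{align}
\Delta_i(t)=\#\{v\geq1:\ T_v\leq t,\ i\notin I_{T_v}(t)\}. \label{count}
\end{align}
Suppose that, conditioned on all the signals, the mean fraction of uninformed nodes at time $s+\tau$ is always at least $\varphi(\tau)$, where $\varphi\geq0$ is deterministic. Summing over the Poisson points $T_v$ gives
\begin{align}
a\geq\lambda_e\int_0^\infty\varphi(\tau)\,d\tau. \label{lowerform}
\end{align}
Similarly, if the transmissions are independent of the source self updates, then
\begin{align}
\E[\Delta_i(t)]=\lambda_e\int_0^t\Pp\big(i\notin I_{t-\tau}(t)\big)\,d\tau. \label{upperform}
\end{align}

\section{Limits of Gossiping Without Sensing}

In this section, we derive lower bounds for all safe rules. We fix a safe rule and condition on the times and types of all the signals. The signals divide time into \textit{frames} $0,1,2,\ldots$, and the source version is constant within each frame. After discarding a null set, every frame has positive length and every finite initial sequence of signal types has positive probability.

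Fix a frame $L$. A \textit{place} is a pair $p=(\ell,x)$ of a frame index $\ell\leq L$ and a state $x$. Let $p_0=(0,x_0)$. A \textit{move} replaces one or two input places by equally many output places. The moves are the following replacements, whenever the rule gives them positive probability:
\begin{itemize}
\item a gossip $(\ell,x_1),(\ell,x_2)\to(\ell,x_1'),(\ell,x_2')$, with $r(x_1)>0$;
\item a delivery $(\ell,x)\to(\ell,x')$ of the version of frame $\ell$;
\item a response $(\ell,x)\to(\ell+1,x')$ to the signal that ends frame $\ell<L$.
\end{itemize}
A finite multiset $C$ of places is \textit{reachable} if moves can produce it from $|C|$ copies of $p_0$. A place is \textit{live} if it belongs to some reachable multiset. Sums of reachable multisets are reachable, so a move with live inputs has live outputs. Lemma~\ref{lem:credit} is the conservation law.

\begin{lemma}\label{lem:credit}
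For a safe rule and a frame $L$, there are weights $w(p)\in[0,\infty)$ on the live places such that
\begin{enumerate}
\item $w(p_0)\leq\lambda$;
\item $w(L,x)\geq r(x)$ for every live place $(L,x)$;
\item in every move with live inputs, the total weight of the outputs is at most that of the inputs.
\end{enumerate}
\end{lemma}

\begin{Proof}
Let $f(\ell,x)=r(x)$ if $\ell=L$, and $f(\ell,x)=0$ otherwise. We view multisets as vectors and extend $f$ linearly. We first show that
\begin{align}
f(C)\leq\lambda|C| \label{reach}
\end{align}
for every reachable $C$ with $|C|\geq2$.

Label the $|C|$ initial copies of $p_0$ as nodes, and take a sequence of moves that produces $C$. Sort it stably into the gossips and deliveries of frame $0$, the responses to the first signal, the gossips and deliveries of frame $1$, and so on. The frame index of a node never decreases, and a gossip involves two nodes with the same index. Hence, each node makes the same moves in the same order as before. If a node stops in a frame below $L$, give it any possible responses to the remaining signals. The result is a history of a network of $|C|$ nodes that has positive probability. Its final total rate is at least $f(C)$, so \eqref{safe} gives \eqref{reach}.

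Next, take a finite set $\mathcal{F}$ of moves with live inputs. Take also a finite set $\mathcal{P}$ of live places that contains $p_0$ and all the inputs and outputs of these moves. For $m\in\mathcal{F}$, let $d_m\in\mathbb{Z}^{\mathcal{P}}$ be its outputs minus its inputs. With $\mathbf{1}_{p_0}$ the unit vector at $p_0$, define
\begin{align}
Q(z)=\mathbf{1}_{p_0}+\sum_{m\in\mathcal{F}}z_md_m .
\end{align}
The entries of $Q(z)$ sum to $1$. Consider the linear program
\begin{align}
\max\{f(Q(z)):\ z\geq0,\ Q(z)\geq0\}, \label{lp}
\end{align}
which is feasible and bounded. We claim that its value is at most $\lambda$.

Since the constraints have integer coefficients, it suffices to consider a rational feasible $z$. Choose an integer $\kappa\geq1$ such that $\kappa z$ is integral. There is a reachable $C_0$ that contains, all at once, the inputs of $\kappa z_m$ copies of every $m\in\mathcal{F}$. Given any reachable $C\geq C_0$, we may add $\kappa$ copies of $p_0$ and perform all these moves. This shows that $C+\kappa Q(z)$ is reachable, and it again contains $C_0$ because $Q(z)\geq0$. After $j$ repetitions, \eqref{reach} gives
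\begin{align}
f(C_0)+j\kappa f(Q(z))\leq\lambda(|C_0|+j\kappa).
\end{align}
Letting $j\to\infty$ proves the claim.

By duality for \eqref{lp}, there is a vector $\nu\geq0$ on $\mathcal{P}$ with $f(p_0)+\nu(p_0)\leq\lambda$ and $(f+\nu)\cdot d_m\leq0$ for all $m\in\mathcal{F}$. Thus, $w=f+\nu$ has the three properties on $\mathcal{P}$ and $\mathcal{F}$.

Finally, let $\mathcal{F}$ and $\mathcal{P}$ increase to the countable sets of all moves with live inputs and all live places. Each live $p$ belongs to a reachable multiset $C_p$. Once $\mathcal{F}$ contains the finitely many moves that produce $C_p$, properties 1 and 3 give $0\leq w(p)\leq\lambda|C_p|$. By a diagonal argument, a subsequence of the weights converges at every live place. The limit has all three properties.
\end{Proof}

Write $w_i(u)$ for the weight of the place that node $i$ occupies at time $u$. Lemma~\ref{lem:credit} gives
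\begin{align}
\sum_{i\in\mathcal{N}}w_i(u)\leq n\lambda \label{total}
\end{align}
throughout frames $0,\ldots,L$. We may think of $w_i(u)$ as the share of the budget of frame $L$ that node $i$ owns at time $u$. Informed nodes must acquire such shares before they can gossip quickly. Next, in Lemma~\ref{lem:spread}, we bound how fast they can do so.

\begin{lemma}\label{lem:spread}
Let $\alpha=\lb+\sqrt{\lb R}$. Under a safe rule, conditioned on the signals, $\E|I_s(t)|\leq e^{\alpha(t-s)}$ for all $t\geq s$.
\end{lemma}

\begin{Proof}
Let $y(t)=\E|I_s(t)|$ and $g(t)=\E\sum_{i\in I_s(t)}r_i(t)$. Each newly informed node needs a delivery or a transmission by an informed node, so
\begin{align}
y(t)\leq\int_s^t(\lambda+g(u))\,du. \label{yineq}
\end{align}

Fix $t$, and take the weights of Lemma~\ref{lem:credit} for the frame that contains $t$. For $u\in[s,t]$, let $W(u)=\sum_{i\in I_s(u)}w_i(u)$. Only three kinds of events can increase $W$. We bound their contributions to its drift using \eqref{total}.
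\begin{itemize}
\item A delivery to an uninformed node $j$ adds at most $w_j$. These events contribute at most $\frac{\lambda}{n}\cdot n\lambda=\lambda^2$.
\item A gossip from an informed $i$ to an uninformed $j$ adds at most $w_j$ and has rate $\frac{r_i}{n-1}$. These events contribute at most $\lb\sum_{i\in I_s(u)}r_i(u)$.
\item A gossip from an uninformed $i$ to an informed $j$ adds at most $w_i$ and has rate at most $\frac{R}{n-1}$. These events contribute at most $\lb R|I_s(u)|$.
\end{itemize}
We have $W(s)=0$, and property 2 gives $g(t)\leq\E[W(t)]$. Since $W$ and the event rates are bounded, Dynkin's formula yields
\begin{align}
g(t)\leq\int_s^t\big(\lambda^2+\lb g(u)+\lb Ry(u)\big)\,du. \label{gineq}
\end{align}
The weights depend on $t$, but they do not appear in \eqref{gineq}, which therefore holds for all $t\geq s$.

Now, let $\beta=\sqrt{\lb R}$ and $\psi=\lambda+g+\beta y$. From \eqref{yineq} and \eqref{gineq},
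\begin{align}
\psi(t)&\leq\lambda+\int_s^t\big((\lb+\beta)(\lambda+g(u))+\beta^2y(u)\big)\,du\notag\\
&\leq\lambda+\alpha\int_s^t\psi(u)\,du.
\end{align}
Gr\"onwall's inequality gives $\psi(t)\leq\lambda e^{\alpha(t-s)}$. Since $\beta\geq\lambda$, the lemma follows.
\end{Proof}

Now, we use Lemmas~\ref{lem:credit} and \ref{lem:spread} to bound the age in Theorem~\ref{thm:lower}. Its second part shows that no peak rate lets a safe rule reach the value $2\frac{\lambda_e}{\lambda}$ that pilots allow.

\begin{theorem}\label{thm:lower}
For all $n\geq2$ and $\rho\geq1$, the optimal age over safe rules satisfies
\begin{align}
a^*(n,\rho)\geq\frac{\lambda_e}{\lambda}\cdot\frac{n-1}{n}\cdot\frac{\ln n-1}{1+\sqrt{\rho}}. \label{lb1}
\end{align}
In addition, for every sequence $\rho=\rho(n)\geq1$,
\begin{align}
\liminf_{n\to\infty}a^*(n,\rho)\geq\frac{\lambda_e}{\lambda}\Big(1+\sqrt{e}\int_0^1e^{-u^2/2}du\Big), \label{lb2}
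\end{align}
where the factor in parentheses exceeds $2.41$.
\end{theorem}

\begin{Proof}
By Lemma~\ref{lem:spread}, we may take $\varphi(\tau)=(1-e^{\alpha\tau}/n)^+$ in \eqref{lowerform}. Its integral is at least $(\ln n-1)/\alpha$, and $\alpha\leq\lb(1+\sqrt{\rho})$. This gives \eqref{lb1}.

For \eqref{lb2}, fix $s$, and let $\sigma$ be the first time at which a gossip has an informed sender or an informed receiver. Consider an auxiliary network in which all such gossips are suppressed, and let $\Lambda(u)$ be their total rate in that network. The two networks can be coupled to agree before $\sigma$, so
\begin{align}
\Pp(\sigma>s+\tau)=\E\Big[\exp\Big(-\int_s^{s+\tau}\Lambda(u)\,du\Big)\Big]. \label{kill}
\end{align}
The auxiliary network makes only moves that the rule allows, so \eqref{safe} and \eqref{total} hold in it. Let $t_1<t_2<\cdots$ be the delivery times after $s$, and let $j_1,j_2,\ldots$ be the recipients. Then
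\begin{align}
\Lambda(u)\leq\sum_{m:\,t_m\leq u}\big(\lb+r_{j_m}(u)\big).
\end{align}

Take the weights for the frame that contains $u$. Node $j_m$ takes part in no gossip after $t_m$, so its weight cannot increase, and $r_{j_m}(u)\leq w_{j_m}(t_m^-)$. Given the delivery times, $j_m$ is uniform and independent of the states just before $t_m$. By \eqref{total}, the conditional mean of $r_{j_m}(u)$ is at most $\lambda\leq\lb$. We apply Jensen's inequality to \eqref{kill} given the delivery times, and then average over these Poisson times, to obtain
\begin{align}
\Pp(\sigma>s+\tau)&\geq\E\Big[\prod_{m:\,t_m\leq s+\tau}e^{-2\lb(s+\tau-t_m)}\Big]\notag\\
&=\exp\Big(-\lambda\int_0^\tau(1-e^{-2\lb u})\,du\Big). \label{tail}
\end{align}

Let $Y$ have the last expression as its tail, and let $Y'$ be an independent exponential variable with rate $\lb$. A node that is informed at time $s+\tau$ has had a delivery since $s$, or was the receiver at time $\sigma$, or has received gossip in $(\sigma,s+\tau]$. The first two cases cover at most $\lambda\tau+1$ nodes on average. For any given node, the third has probability at most $\Pp(Y+Y'\leq\tau)$. Hence, \eqref{lowerform} applies with
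\begin{align}
\varphi(\tau)=\Big(\Pp(Y+Y'>\tau)-\frac{1+\lambda\tau}{n}\Big)^+, \label{lasthop}
\end{align}
which does not depend on the rule. As $n\to\infty$, we have $\lb\to\lambda$, and Fatou's lemma gives
\begin{align}
\liminf_{n\to\infty}a^*\geq\frac{\lambda_e}{\lambda}\Big(1+\int_0^\infty e^{-\tau+(1-e^{-2\tau})/2}\,d\tau\Big).
\end{align}
The substitution $u=e^{-\tau}$ yields \eqref{lb2}.
\end{Proof}

\section{Gossiping via Rate Passing}

In this section, we define a safe rule that meets \eqref{lb1} asymptotically. Let $q=\lfloor\min(\rho,\sqrt n)\rfloor$. Each node holds an integer number $c$ of \textit{credits}, initially $1$. It gossips with rate $\lambda\min(c,q)$, and each packet that it sends transfers $\min(c,q)$ credits to the receiver. We call this rule \textit{rate passing}.

The rule is safe because $N$ nodes always hold $N$ credits. It uses no signals or acknowledgments, and a node's rate does not depend on its version. The square root arises as follows. The credits merge into bundles of size $q$. A bundle at an informed node informs new nodes with rate about $R$, and each informed node is visited by new bundles with rate about $\lambda$. These two steps alternate, giving the growth rate $\sqrt{\lambda R}$.

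\begin{theorem}\label{thm:upper}
If $\rho\to\infty$ as $n\to\infty$, then rate passing achieves
\begin{align}
a\leq(1+o(1))\frac{\lambda_e}{\lambda}\Big(e+\frac{\ln n}{\sqrt{\rho}}\Big). \label{ub}
\end{align}
\end{theorem}

\begin{Proof}
We choose the time unit so that $\lambda=1$. Let $\gamma=\sqrt q$, fix $\delta\in(0,\frac14)$, and take $n$ large.

We first describe the steady state. The number of nodes whose credit is not a multiple of $q$ never increases. If there are two such nodes, one can pass all its credit to the other with positive probability. Hence, eventually there is at most one. From then on, we say that a node with $c$ credits holds $\lfloor c/q\rfloor$ \textit{tokens}, and that it is \textit{busy} if it holds at least one. There are $M=\lfloor n/q\rfloor$ tokens, and each busy node sends one to a random other node with rate $q$. This chain on token counts is irreducible and has symmetric transition rates. Its law therefore converges to the uniform law on all $\binom{n+M-1}{M}$ placements.

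We ignore the data in packets that carry no token, which can only shrink the informed set. Start the tokens in steady state at $s=0$, and let $\Theta$ be the time at which a fixed node $i$ is informed. The integrand in \eqref{upperform} is at most $e^{-\tau/n}$, because of direct deliveries. Letting $t\to\infty$ there gives
\begin{align}
a\leq\lambda_e\E[\Theta]. \label{atheta}
\end{align}

In steady state, exactly $j$ nodes are busy with probability $\binom nj\binom{M-1}{M-j}/\binom{n+M-1}{M}$. This law is hypergeometric with $M$ draws and mean $\frac{Mn}{n+M-1}=(1-o(1))\frac nq$. Call a placement \textit{bad} if fewer than $(1-\delta)\frac nq$ nodes are busy. A hypergeometric variable with $M$ draws falls $\epsilon M$ below its mean with probability at most $e^{-2\epsilon^2M}$ \cite{hoeffding}. Hence, the bad set has probability $\pi\leq e^{-\delta^2M/2}$.

Let $\zeta$ be the first time at which the placement is bad. In steady state, the bad set is entered as often as it is left, and the total jump rate is at most $n$. Thus, $\Pp(\zeta\leq t)\leq(1+nt)\pi$. The time $\xi$ of the first delivery to node $i$ is exponential with mean $n$, is independent of $\zeta$, and satisfies $\Theta\leq\xi$. Since $M\geq\lfloor\sqrt n\rfloor$,
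\begin{align}
\E[\Theta]-\E[\min(\Theta,\zeta)]\leq\pi\,\E[\xi(1+n\xi)]=o(1). \label{badtime}
\end{align}

It remains to bound $\E[\min(\Theta,\zeta)]$. Let $k$ be the number of informed nodes, $b$ the number of informed busy nodes, and $U$ the number of uninformed busy nodes. Before $\zeta$, the ratio $\theta=qU/n$ satisfies
\begin{align}
1-\delta-\frac{qb}{n}\leq\theta\leq1. \label{theta}
\end{align}
A token that leaves an informed node informs its receiver, so the number of tokens at informed nodes never decreases. We divide time into four consecutive phases, all stopped at $\zeta$.

\textit{Phase 1} lasts until $b\geq1$. Let $H(k)=\sum_{j\geq1}\frac{k!}{(k+j)!}$. This function is decreasing, $H(0)=e-1$, and
\begin{align}
kH(k)+H(k)-H(k+1)=1. \label{Hid}
\end{align}
While $b=0$, tokens arrive at informed nodes with rate at least $(1-\delta)k$, and deliveries reach uninformed nodes with rate $1-\frac kn$. Consider the process that equals $H(k)$ during this phase and $0$ once $b\geq1$. By \eqref{Hid}, which also gives $kH(k)\leq1$, its drift is at most
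\begin{align}
&-(1-\delta)kH(k)-\Big(1-\frac kn\Big)(H(k)-H(k+1))\notag\\
&\qquad\leq-(1-\delta)+\frac1n\leq-(1-2\delta).
\end{align}
By Dynkin's formula, the mean length of Phase 1 is at most $\frac{e-1}{1-2\delta}$.

From now on, $b\geq1$. For the next two phases, define
\begin{align}
Z=k+\gamma b\in[\gamma,2n],\qquad h(Z)=\ln Z-\frac{\gamma}{Z}.
\end{align}
The function $h$ is increasing, and for $0\leq j\leq\gamma$,
\begin{align}
h(Z+j)-h(Z)\geq\frac{j}{Z+j}+\frac{\gamma j}{Z(Z+j)}\geq\frac jZ. \label{hstep}
\end{align}
We account for three kinds of transmissions.
\begin{itemize}
\item An informed node sends a token to an uninformed node with total rate at least $qb(1-\frac kn)$. Then $k$ increases and $b$ does not decrease, so $Z$ increases by at least $1$.
\item An uninformed node sends a token to an informed node that is not busy with total rate at least $\theta(k-b)$. Then $Z$ increases by $\gamma$.
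\item An informed busy node sends a token to another one with total rate $\frac{qb(b-1)}{n-1}\leq b$. Then $Z$ decreases by at most $\gamma$. This requires $b\geq2$, so $Z-\gamma\geq\max(\gamma,Z/2)$, and $h$ decreases by at most $\gamma h'(Z-\gamma)\leq4\gamma/Z$.
\end{itemize}
No other event decreases $Z$. Using \eqref{hstep}, $\theta\leq1$ and $\gamma b\leq Z$, the drift of $h(Z)$ is at least
\begin{align}
\gamma\cdot\frac{(1-\frac kn)\gamma b+\theta k}{Z}-5. \label{drift}
\end{align}

\textit{Phase 2} lasts until $Z>\delta n/\gamma$. During this phase, $\frac kn\leq\delta$ and $\frac{qb}{n}\leq\delta$. By \eqref{theta}, the drift \eqref{drift} is at least $(1-2\delta)\gamma-5$. Since $0\leq h(Z)\leq\ln(2n)$, the mean length of Phase 2 is at most
\begin{align}
\frac{\ln(2n)}{(1-2\delta)\gamma-5}.
\end{align}

\textit{Phase 3} lasts until $b>(1-2\delta)\frac nq$. During this phase, $\theta\geq\delta$. If $k\leq\frac n2$, the fraction in \eqref{drift} is at least $\delta$. Otherwise, $\gamma b\leq n/\gamma\leq k$, and the fraction is at least $\frac\delta2$. The phase starts with $h(Z)\geq\ln(\delta n/\gamma)-1$. Hence, its mean length is at most
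\begin{align}
\frac{1+\ln(2\gamma/\delta)}{\delta\gamma/2-5}=o(1).
\end{align}

\textit{Phase 4} lasts until node $i$ is informed. At least $(1-2\delta)\frac nq$ tokens now remain at informed nodes. Before $\zeta$, the number of tokens exceeds the number of busy nodes by at most $\delta\frac nq$, so $b\geq(1-3\delta)\frac nq$. While node $i$ is uninformed, it is reached with rate $\frac{qb}{n-1}\geq1-3\delta$.

Adding the four phases and \eqref{badtime}, we obtain
\begin{align}
\E[\Theta]\leq\frac{e}{1-3\delta}+\frac{\ln(2n)}{(1-2\delta)\gamma-5}+o(1).
\end{align}
Our choice of $q$ gives $\frac{\ln n}{\gamma}=(1+o(1))\frac{\ln n}{\sqrt\rho}+o(1)$. Since $\delta$ is arbitrary, \eqref{atheta} yields \eqref{ub}.
\end{Proof}

We combine the two theorems in Corollary~\ref{cor:main}.

\begin{corollary}\label{cor:main}
For every sequence $\rho=\rho(n)\geq1$, the optimal age over safe rules is $a^*(n,\rho)=\Theta(1+\log n/\sqrt\rho)$. In particular, it is $O(1)$ if and only if $\rho=\Omega(\log^2n)$. If $\rho\to\infty$ and $\rho=o(\log^2n)$, then
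\begin{align}
a^*(n,\rho)=(1+o(1))\frac{\lambda_e}{\lambda}\cdot\frac{\ln n}{\sqrt\rho}.
\end{align}
\end{corollary}

\begin{Proof}
The lower bounds follow from Theorem~\ref{thm:lower}. For the upper bounds, by passing to subsequences, we may assume that $\rho\to\infty$ or that $\rho$ is bounded. Theorem~\ref{thm:upper} covers the first case. In the second, uniform gossip with rate $\lambda$ is safe and has age $O(\log n)$ \cite[Thm.~2]{yates}.
\end{Proof}

The square root is caused by the absence of sensing. To see this, suppose that the nodes can sense the order of their ages at all times. Give the budget $B=n\lambda$ to the freshest nodes first, at most $R$ each, with $\rho\geq2$. When $k$ nodes have version $v$ or newer, their total rate is $\min(kR,B)$, whatever the later self updates are. The first of them appears after mean time $\frac1\lambda$. Their number then reaches $n/\rho$ within mean time
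\begin{align}
\sum_{1\leq k<n/\rho}\frac{n-1}{kR(n-k)}\leq\frac{2(1+\ln n)}{R},
\end{align}
after which every other node is reached with rate $\lb$. By \eqref{count}, $a\leq2\frac{\lambda_e}{\lambda}\big(1+\frac{1+\ln n}{\rho}\big)$. At $\rho=\ln n$, the age is thus $O(1)$ with ideal sensing, but $\Theta(\sqrt{\log n})$ for the best safe rules.

\section{Gossiping With Collisions}

In this section, we drop the safety requirement and use the collision model of \cite{dense}. Each node may gossip with rate up to $B=n\lambda$ and may use a local timer. Whenever the total rate exceeds $B$, all gossip packets are lost. Deliveries are not affected.

Since a token travels inside a packet, a collision destroys it. A freshly updated node can use this to remove a stale token. Let $D=\frac{1}{\lambda\sqrt n}$. In the \textit{burst-and-token} scheme, a node that gets a delivery drops any token it holds and gossips with rate $B$ for a time $D$. A further delivery to that node restarts this burst. At the end of the burst, the node creates a token. A token holder gossips with rate $B$ and gives up the token with its first packet. The receiver takes the token unless the packet is lost. All other nodes are silent. No node has to know its age or detect a collision.

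\begin{theorem}\label{thm:collision}
In the collision model with peak rate $B=n\lambda$, the burst-and-token scheme has $\lim_{n\to\infty}a=2\frac{\lambda_e}{\lambda}$. No scheme with uniformly random receivers has a smaller limit in this model.
\end{theorem}

\begin{Proof}
Fix $\tau>0$, a node $i$, and an arbitrary network state at time $s$. All $o(1)$ terms below are uniform in this state. With probability $1-o(1)$, the deliveries in $(s,s+\tau]$ are more than $D$ apart from each other and from $s$. When one of the resulting bursts starts, every other active node is then a token holder. Its packet is lost if it transmits during the burst, and it fails to transmit with probability $e^{-BD}=e^{-\sqrt n}$.

There are at most $n$ tokens at any time, and $\lambda\tau$ such bursts on average. Hence, with probability $1-o(1)$, each of these bursts that ends by $s+\tau$ leaves exactly one token, held by an informed node. This token moves without collisions until the next delivery. The total length of the bursts tends to $0$ in probability. At all other times after the first delivery, an uninformed node is reached with rate $\lb$. Comparing with a sum of two independent exponential variables of rate $\lambda$ gives
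\begin{align}
\Pp\big(i\notin I_s(s+\tau)\big)\leq(1+\lambda\tau)e^{-\lambda\tau}+o(1). \label{burst}
\end{align}

For $\tau=2/\lambda$ and large $n$, the right hand side is below $\frac12$. Since $I_{s'}(t)\subseteq I_s(t)$ for $s\leq s'\leq t$, we can apply this bound on consecutive intervals to obtain $\Pp(i\notin I_s(s+2j/\lambda))\leq2^{-j}$. The scheme ignores source self updates, so \eqref{upperform}, \eqref{burst} and dominated convergence give $\limsup_{n\to\infty}a\leq2\frac{\lambda_e}{\lambda}$.

The converse is that of \cite[Thm.~2]{dense}. Directly, a node without a delivery of its own must wait for the first delivery to the network and then for a successful packet, which arrives with rate at most $\lb$. Hence, \eqref{lowerform} applies with \eqref{lasthop}, where $Y$ is now exponential with rate $\lambda$. Fatou's lemma gives $\liminf_{n\to\infty}a\geq2\frac{\lambda_e}{\lambda}$.
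\end{Proof}

\section{Numerical Comparison}

Table~\ref{tab} evaluates the limiting age formulas at $\frac{\lambda_e}{\lambda}=1$ and $\frac{\lambda_e}{\lambda}=2$, the two ratios used in \cite{asuman}. The entries are not simulations. Rate passing improves on the fully-distributed scheme of \cite{dense} at every ratio, although it never exceeds the cap and needs only a polylogarithmic peak rate. Its bound is also below that of ASUMAN when $\frac{\lambda_e}{\lambda}<\frac{1}{e-2}\approx1.39$.

\begin{table*}[t]
\centering
\caption{Average version age as $n\to\infty$.}
\label{tab}
\begin{tabular}{l|c|c|c|c|c}
scheme & pilots & always within $B$ & $\rho$ & $\lambda_e/\lambda=1$ & $\lambda_e/\lambda=2$\\ \hline
ASUMAN \cite{asuman} & yes & yes & $n$ & $\leq3$ & $\leq5$\\
semi-distributed \cite{dense} & yes & yes & $n$ & $2$ & $4$\\
fully-distributed \cite{dense} & no & no & $n$ & $3.72$ & $7.44$\\ \hline
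any safe rule (Theorem~\ref{thm:lower}) & no & yes & any & $\geq2.41$ & $\geq4.82$\\
rate passing (Theorem~\ref{thm:upper}) & no & yes & $\omega(\log^2n)$ & $\leq2.72$ & $\leq5.44$\\
burst-and-token (Theorem~\ref{thm:collision}) & no & no & $n$ & $2$ & $4$
\end{tabular}
\end{table*}

\section{Conclusion}

We determined the age scaling that remains possible when the sensing phase of ASUMAN is removed. For anonymous rules that respect the total cap with probability one at every network size, the optimal age is $\Theta(1+\log n/\sqrt\rho)$. Rate passing attains the optimal leading constant when $\rho\to\infty$ and $\rho=o(\log^2n)$. If collisions are tolerated and $\rho=n$, pilots do not improve the limiting age at all. Our lower bounds for safe rules do not cover rules that exceed the cap with small positive probability, or whose safety relies on unique identities or the exact value of $n$. For $\rho=\omega(\log^2n)$, the optimal constant between $2.41$ and $e$ remains open.

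\end{document}
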